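# Optimality and Cycling of Anchored Top-Two Algorithms in Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a stable matching with confidence $1-\delta$ when both sides of a market learn their preferences from noisy rewards. Pagare, Bandyopadhyay and Juneja proposed the anchored top-two algorithm ATT2 for this problem and gave experimental evidence that it is asymptotically optimal. We show that its optimality depends on the reward distributions.

1. For Gaussian rewards with a common variance, and for Bernoulli, Poisson, exponential and many other families, ATT2 matches the lower bound, including its constant, in every market with a unique stable matching. The proof establishes a fluid limit and finds a Lyapunov function for it.
2. In general, ATT2 is not within any constant factor of the lower bound. In a $3\times3$ market it can cycle forever with probability arbitrarily close to one. This happens for Gaussian rewards with unequal variances, and also within a single exponential family.
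3. Discounting the terms of the anchor function removes the cycles. The resulting algorithm solves no optimization problem, and it is asymptotically optimal for every exponential family and for all Gaussian variances.

## 1 Introduction

A platform that matches workers with employers rarely knows how either side ranks the other. It can arrange trial matches, each of which gives both parties a noisy signal, and it should find a stable matching after as few trials as possible. When the stable matching is unique, Pagare, Bandyopadhyay and Juneja [14] showed that error probability $\delta$ asymptotically requires $T^\star\log(1/\delta)$ trials, where $T^\star$ is the value of a convex program.

Their algorithms never solve this program. In each round they find the pair that is hardest to rule out as a blocking pair. The signs of certain *anchor functions* then determine whether to sample that pair or a matched pair competing with it. They proved optimality when only one side learns. For two-sided learning they gave experiments and derived fluid equations in special cases. They left open both the optimality of their algorithm ATT2 and its convergence to a fluid model. We therefore ask: *does chasing the first-order conditions of the lower bound lead to its solution?*

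*Pure exploration problem*: Track-and-Stop [7] attains the lower bound by repeatedly solving the allocation problem, and Frank–Wolfe sampling [18] solves a linear program in each round. Top-two algorithms [16, 9] are cheaper, but their original versions fix the share of the leading arm. For best-arm identification, Chen and Ryzhov [4] and Bandyopadhyay, Juneja and Agrawal [2] replace this fixed share by a sign test, and [2] proves optimal sample complexity. Qin and You [15] give a different selection rule for general problems. They prove its optimality for Gaussian best-arm identification and related tasks, and they point out the difficulty of generalizing [2, 4].

*Matching bandit problem*: Much of this literature concerns regret [13]. Pure exploration is studied in [8] under one-sided uncertainty and in [1] under two-sided uncertainty. These works use elimination algorithms and do not aim at the exact constant.

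*One-sided and two-sided learning*: Under one-sided learning each player faces a best-arm problem. Indexes that meet eventually stay together, and the proofs in [2, 14] rest on this. Under two-sided learning, a potential blocking pair can be refuted through either of two matched pairs, so their samples are substitutes. Indexes can meet and separate again, and a matched pair can have zero optimal weight.

Our **contributions** are the following.

- **Optimality.** ATT2 is asymptotically optimal under a convexity condition that the usual reward families satisfy (Theorem 5). There is no restriction on the size of the market, and zero optimal weights are allowed.
- **Fluid analysis.** Every scaling limit of the algorithm solves a system of complementarity conditions (Proposition 3). A Lyapunov function built from the dual objective shows that, under the same convexity condition, the only solution is the optimal one (Theorem 4).
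- **Cycling.** Without the condition, ATT2 can lose an arbitrarily large factor, both with high probability and in expectation (Theorem 7). The same holds for every rule that obeys its sign tests.
- **A repair.** Discounting each term of the anchor according to the slack of its constraint gives optimality without the condition (Theorem 8).

*Relevance of fluid dynamics*: We use fluid limits as they are used in queueing theory [5], where compactness transfers a property of all fluid paths to the stochastic system. This avoids listing the regimes of the fluid equations or proving that their solutions are unique. Our counterexample is inspired by unstable queueing networks [17] and by the spiralling reflected paths of Bernard and El Kharroubi [3].

*Roadmap*: Section 2 describes the model and the algorithm. Section 3 treats optimality, Section 4 the cycling example, and Section 5 the repair. Complete proofs are in the appendix.

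*Limitations*: We assume a unique stable matching, and our results concern only the leading term as $\delta\to0$. We do not claim that the convexity condition is necessary. The counterexample has widely separated parameters and does not conflict with the experiments in [14].

## 2 Preliminaries

There are players $p_1,\dots,p_M$ and arms $a_1,\dots,a_K$, with $M\le K$ and $K\ge2$. In each round the learner samples one pair and observes a reward for each of its members. All rewards are independent, so there are $2MK$ reward streams. Each agent ranks the other side by mean reward. The rankings are strict, and the market has a unique stable matching $m$. We consider two reward models.

- **(F)** All streams belong to one regular single-parameter exponential family, as in [14]. With variance function $V$, its Kullback–Leibler divergence is $d(\mu,y)=\int_y^\mu(\mu-r)V(r)^{-1}dr$.
- **(G)** The streams are Gaussian with known, possibly unequal, variances. For a stream of variance $\sigma^2$, $d(\mu,y)=(\mu-y)^2/(2\sigma^2)$.

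An algorithm is *$\delta$-correct* if, for every preference profile, it announces an unstable matching with probability at most $\delta$.

The matched pair containing $p_i$ is *leader $i$*, and its sample count is $u_i$. Every other pair $e$ is a *challenger*, with count $v_e$. We write $x=(u,v)$ for the allocation and $|x|$ for its total.

For $e=(p_i,a_k)$, the set $L(e)$ contains $i$ if $p_i$ prefers its partner to $a_k$. It contains $j$ if $a_k$ is matched to $p_j$ and prefers $p_j$ to $p_i$. By stability, $1\le|L(e)|\le2$. The challengers with two leaders form the set $\mathcal B_3$ of [14].

Each $i\in L(e)$ stands for a *comparison* between a leader mean $\mu_{ei}$ and a challenger mean $\nu_{ei}<\mu_{ei}$. The *index* of $e$ is

$$C_e(x)=\sum_{i\in L(e)}\min_y\{u_i\,d(\mu_{ei},y)+v_e\,d(\nu_{ei},y)\}=\sum_{i\in L(e)}(u_iA_{ei}+v_eB_{ei}),\tag{1}$$

where $A_{ei}$ and $B_{ei}$ are the two divergences at the minimizer. Dropping subscripts, the unique minimizer is $y=\nu+q\Delta$, where

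$$\Delta=\mu-\nu,\qquad t=u/v,\qquad q=t/(\rho+t).$$

Here $\rho=1$ in (F), and in (G) $\rho$ is the variance of the leader stream divided by that of the challenger stream. Thus $A$ and $B$ depend on the counts only through $t$, and

$$h:=-\frac{dA}{dt}>0,\qquad \frac{dB}{dt}=th,\qquad \frac{\partial C_e}{\partial u_i}=A_{ei},\qquad \frac{\partial C_e}{\partial v_e}=\sum_{i\in L(e)}B_{ei}.\tag{2}$$

The minimum index, the multipliers and the *anchor functions* are

$$c=\min_eC_e,\qquad \lambda_e=\Big(\sum_{i\in L(e)}B_{ei}\Big)^{-1},\qquad g_i=\sum_{e:\,i\in L(e)}\lambda_eA_{ei}-1.$$

**Lower Bound.** Let $T^\star=\min\{|x|:x\ge0,\ c(x)\ge1\}$. Let $x^\star$ be a minimizer and put $w^\star=x^\star/T^\star$. By [14, Section 4], every $\delta$-correct algorithm with stopping time $\tau_\delta$ satisfies $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge T^\star$.

Formula (1) gives $1\le C_e(x^\star)\le\nabla C_e(x)\cdot x^\star$. Hence, for all weights $\pi_e\ge0$,

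$$\sum_e\pi_e\le T^\star\Big\|\sum_e\pi_e\nabla C_e(x)\Big\|_\infty.\tag{3}$$

In particular, $\sum_e\lambda_e\le T^\star$ whenever all anchors are nonpositive. Formula (1) also gives

$$\sum_e\lambda_eC_e=|x|+\sum_iu_ig_i.\tag{4}$$

**Anchored-Top-Two Algorithm.** Fix $\gamma\in(0,1)$. After $N$ rounds, let $x(N)$ be the allocation and $N^{(i)}$ the number of samples involving $p_i$. Hats denote quantities computed from the empirical means and their arm-optimal stable matching $\hat m$ [6]. After sampling each pair once, ATT2 proceeds as follows.

1. *Forced round.* If some player has $N^{(i)}<N^\gamma$, or has a pair with fewer than $(N^{(i)})^\gamma$ samples, match such a player with its least sampled arm.
2. *Regular round.* Otherwise, choose a challenger $e$ minimizing $\hat C_e$. If $\max_{i\in\hat L(e)}\hat g_i>0$, sample a leader attaining this maximum. If not, sample $e$.

Ties, and rounds in which an empirical anchor is undefined, may be resolved arbitrarily. We use only two properties of Step 2.

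**Definition 1.** A rule that uses Step 1 is *anchored* if its regular rounds satisfy:

- **(R1)** a challenger $e$ is sampled only if $\hat C_e=\hat c$ and $\hat g_i\le0$ for every $i\in\hat L(e)$;
- **(R2)** a leader $i$ is sampled only if $\hat g_i\ge0$.

**Stopping Rule.** Announce $\hat m$ when it is the only empirical stable matching and $\hat c>\beta(N,\delta)$. Appendix B gives a threshold that makes every sampling rule $\delta$-correct. Our sample complexity results use only the bounds

$$\log(1/\delta)\le\beta(N,\delta)\le(1+o(1))\log(1/\delta)+O(\log N).\tag{5}$$

**Remarks.** (1) Step 2 combines the three subroutines of [14]. Step 1 uses the two exploration thresholds of [14], but applies both tests to every player and always samples the least sampled arm. In [14] the second test is applied only to the selected player. (2) Sampling does not depend on $\delta$, so we regard each run as continuing forever.

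## 3 Optimality of Anchored Rules

Our positive result holds under the following condition.

**Condition (C).** In model (F), $y\mapsto d(\mu,y)$ is convex on $\{y\le\mu\}$ for every $\mu$. In model (G), every comparison has $\rho<4$.

In (F) we have $\partial_y^2d(\mu,y)=[V(y)+(\mu-y)V'(y)]/V(y)^2$, so (C) holds whenever $V$ is nondecreasing or concave. This covers the Gaussian, Bernoulli, binomial, Poisson, geometric, negative binomial, exponential and gamma families. In (G), it suffices that any two standard deviations differ by a factor less than two.

**Fluid Dynamics.** In the fluid model, a leader grows only when its anchor is zero, and a challenger grows only when its index is minimal.

**Definition 2.** A *fluid path* is a coordinatewise nondecreasing map $s\mapsto x(s)\ge0$ on $(0,\infty)$, with $|x(s)|=s$ and $\inf_sc(x(s))/s>0$, such that:

- **(F1)** $g_i\le0$ for every leader, at all times;
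- **(F2)** $u_i$ is constant on each interval where $g_i<0$;
- **(F3)** $v_e$ is constant on each interval where $C_e>c$.

For $N_0\ge3$, call a run *$(\varepsilon,N_0)$-accurate* if every empirical mean is within $\varepsilon/\log N$ of its true value at every time $N\ge N_0$. Lemma 9 shows that almost every run has this property, for a random $N_0$ of finite mean. The next result does not need (C).

**Proposition 3 (Fluid limit).** *Let $x_n$ be $(\varepsilon_n,N_{0,n})$-accurate runs of anchored rules on a fixed market. Suppose $\varepsilon_n\to0$ and $R_n/N_{0,n}\to\infty$. Then a subsequence of $s\mapsto x_n(\lfloor sR_n\rfloor)/R_n$ converges locally uniformly to a fluid path.*

By (F1) and (3), the multipliers along a fluid path are dual feasible. We will see that their sum cannot decrease while all indexes are equal. It can decrease when the minimum index is catching up with a larger one. A correction proportional to the slack compensates for this loss:

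$$W(x)=\sum_e\Big(\lambda_e-\frac{\lambda_e^2}{v_e}\,(C_e-c)\Big).\tag{6}$$

**Theorem 4 (Two-sided fluid).** *Under (C), $W$ is nondecreasing along every fluid path. The optimal proportion $w^\star$ is unique, and the only fluid path is $x(s)=sw^\star$.*

The proof uses the fact that a challenger has at most two leaders.

**Theoretical Guarantees.** Proposition 3 and Theorem 4 imply that an accurate run is nearly optimal after a constant multiple of $N_0$ rounds, whatever happened before $N_0$. This uniformity gives a bound in expectation.

**Theorem 5 (Asymptotic optimality).** *Under (C), for every market with a unique stable matching, every anchored rule, including ATT2, satisfies $x(N)/N\to w^\star$ almost surely. Moreover,*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T^\star\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T^\star\quad\text{a.s.}\tag{7}$$

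## 4 Cycling of Anchored Rules

An anchor credits its leader for helping every adjacent constraint, including constraints that already have a large slack. This credit can keep the algorithm from converging.

**Example 6.** Consider the preferences

$$\begin{array}{ll}p_1:a_1\succ a_2\succ a_3\qquad&a_1:p_2\succ p_1\succ p_3\\ p_2:a_2\succ a_3\succ a_1&a_2:p_2\succ p_1\succ p_3\\ p_3:a_2\succ a_3\succ a_1&a_3:p_1\succ p_3\succ p_2.\end{array}$$

The agents $p_2$ and $a_2$ rank each other first. Once they are removed, so do $p_1$ and $a_1$. The unique stable matching therefore pairs $p_k$ with $a_k$.

With subscripts taken modulo 3, the *main* challengers $e_k=(p_k,a_{k+1})$ have $L(e_k)=\{k,k+1\}$. The *auxiliary* challenger $f=(p_1,a_3)$ has leader 1 only. The auxiliary challengers $f'=(p_2,a_1)$ and $f''=(p_3,a_2)$ have leader 2 only.

**Theorem 7 (Unbounded loss).** *Let $\gamma\in(0,1)$, $Q\ge1$ and $\varepsilon\in(0,1/2)$. There is a market in model (G), with the preferences of Example 6, on which every anchored rule satisfies*

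$$\mathbb P\Big(\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\ge QT^\star\Big)\ge1-\varepsilon\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge QT^\star.$$

*There is also such a market in model (F), for a suitable exponential family.*

We describe the mechanism informally. The main challengers have very precise rewards, so their indexes are close to

$$U_k+\alpha U_{k+1},\qquad U_k=u_k/P_k,\qquad (P_1,P_2,P_3)=(10\alpha,\ 20\alpha^2,\ 20\alpha^3+1),$$

where $\alpha$ is large. Leaders 1 and 2 alone can raise all three indexes at a cost of order $\alpha^2$ per unit.

The algorithm instead passes through three phases forever. In phase $k$, the index of $e_k$ is minimal and is raised by sampling leader $k$. At the end of phase 2, the multiplier of $e_2$ is about $P_2$. It stays there during phase 3, although $e_2$ is then far from minimal, and it supplies almost all of the credit that leader 3 needs for its anchor to reach zero. The algorithm therefore raises the index of $e_3$ through leader 3, at a cost of order $\alpha^3$ per unit. Each phase overshoots the preceding constraint by a factor of order $\alpha$, which sustains the cycle.

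The auxiliary challenger $f$ makes the algorithm enter this cycle from its ordinary initialization. No atypical rewards are needed.

## 5 Discounted Anchors

The example suggests reducing the credit that comes from slack constraints. Define

$$\hat g_i^{\,\flat}=\sum_{e:\,i\in\hat L(e)}\Big(\frac{\hat c}{\hat C_e}\Big)^{\log N}\hat\lambda_e\hat A_{ei}-1.$$

**Discounted Anchored Algorithm.** Keep Step 1 and the stopping rule. In a regular round, if some leader has $\hat g_i^{\,\flat}>0$, sample the leader with the largest such value. Otherwise sample a challenger of minimum index.

A round requires deferred acceptance and $O(MK)$ evaluations of explicit formulas, as for ATT2.

**Theorem 8.** *In models (F) and (G), without Condition (C), the discounted algorithm satisfies (7) for every market with a unique stable matching.*

The proof identifies the rule with greedy ascent on a soft minimum of the indexes. Such potentials are standard for covering problems [19], and the greedy step is related to Frank–Wolfe sampling [18].

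## 6 Conclusion

ATT2 attains the two-sided lower bound for the usual reward families, and a corrected dual objective explains why. The first-order conditions alone do not guarantee this: the same sign tests can produce persistent cycles and an arbitrarily large loss. Discounting slack constraints restores optimality. Rates of convergence, and the exact variance ratio at which cycling becomes possible, remain open.

## References

[1] A. Athanasopoulos, A.-M. George and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. UAI, 2026. arXiv:2607.04824.

[2] A. Bandyopadhyay, S. Juneja and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. NeurIPS, 2024.

[3] A. Bernard and A. El Kharroubi. Régulations déterministes et stochastiques dans le premier « orthant » de $\mathbb R^n$. *Stochastics and Stochastics Reports*, 1991.

[4] Y. Chen and I. O. Ryzhov. Balancing optimal large deviations in sequential selection. *Management Science*, 2023.

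[5] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability*, 1995.

[6] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

[7] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[8] H. Hosseini, S. Roy and D. Zhang. Putting Gale & Shapley to work: guaranteeing stability through learning. NeurIPS, 2024.

[9] M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann. Top two algorithms revisited. NeurIPS, 2022.

[10] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.

[11] J. P. LaSalle. Some extensions of Liapunov's second method. *IRE Transactions on Circuit Theory*, 1960.

[12] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

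[13] L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.

[14] T. Pagare, A. Bandyopadhyay and S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

[15] C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319.

[16] D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 2020.

[17] A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 1992.

[18] P.-A. Wang, R.-C. Tzeng and A. Proutière. Fast pure exploration via Frank–Wolfe. NeurIPS, 2021.

[19] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS, 2001.

# Appendix

## A Outline

- Appendix B treats the stopping rule and estimates common to both algorithms.
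- Appendix C proves Theorem 4.
- Appendix D proves Proposition 3 and Theorem 5.
- Appendix E proves Theorem 7.
- Appendix F proves Theorem 8.

## B Stopping Rule and Basic Estimates

Index the streams by $j$, with counts $N_j$ and means $\mu_j$. The deviation inequality of [10] provides a function $\mathcal C_{\exp}$, with $r\le\mathcal C_{\exp}(r)=r+o(r)$, for which the following holds. Put

$$\beta(N,\delta)=6MK\log(1+\log N)+2MK\,\mathcal C_{\exp}\Big(\frac{\log(1/\delta)}{2MK}\Big).$$

Then, under any sampling rule,

$$\mathbb P\Big(\exists N:\ \sum_jN_j\,d(\hat\mu_j,\mu_j)>\beta(N,\delta)\Big)\le\delta.$$

To apply it, count a round as two consecutive pulls and, in (G), rescale each stream to unit variance.

If $\hat m$ is unstable, some pair $e$ blocks it, and the true means reverse every empirical comparison of $e$. These comparisons involve disjoint streams, and $\hat C_e$ is the infimum of the weighted divergence needed to reverse them. Hence $\hat c\le\hat C_e\le\sum_jN_jd(\hat\mu_j,\mu_j)$. This proves $\delta$-correctness. The threshold satisfies (5).

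**Lemma 9.** *For every $\varepsilon>0$, any rule using Step 1 is $(\varepsilon,N_\varepsilon)$-accurate for a random $N_\varepsilon$ with $\mathbb E[N_\varepsilon]<\infty$.*

*Proof.* A forced sample goes to a pair with fewer than $N^\gamma$ samples, so at most $MK(N^\gamma+1)$ of the first $N$ rounds are forced. For large $N$ there is thus a regular round between $N/2$ and $N$, and all counts are at least $(N/2)^{\gamma^2}$.

By Chernoff's bound (see [12]) and a union bound over counts, accuracy fails at time $N$ with probability at most $4MKN\exp(-bN^{\gamma^2}/\log^2N)$, for some $b>0$ and all large $N$. These bounds remain summable after multiplication by $N$. ∎

**Lemma 10.** *Suppose that for every $\xi\in(0,1)$ there are $\varepsilon,R>0$ such that every $(\varepsilon,N_0)$-accurate run has $\hat c\ge(1-\xi)N/T^\star$ for all $N\ge RN_0$. Then (7) holds.*

*Proof.* We may assume that $R\ge1$ and that $\varepsilon$ is small enough to make the empirical preferences correct after $N_0$. Let $n_\delta$ be the first integer from which $(1-\xi)N/T^\star>\beta(N,\delta)$ always holds. Then $\tau_\delta\le RN_\varepsilon+n_\delta+1$. By (5), $\limsup n_\delta/\log(1/\delta)\le T^\star/(1-\xi)$. Apply Lemma 9 and let $\xi\to0$. ∎

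Outside Appendix E, constants implicit in $O$, $\lesssim$ and $\asymp$ depend only on the market and $\gamma$.

**Lemma 11.** *There are $\varepsilon_0>0$ and $\Gamma\ge1$ such that every $(\varepsilon_0,N_0)$-accurate run of an anchored rule, or of the discounted algorithm, has $c(x(N))\ge N/\Gamma$ for all $N\ge\Gamma N_0$.*

*Proof.* Choose $\varepsilon_0$ so that accurate means lie in a compact part of the mean space and retain at least half of every gap. Put $\bar u_e=\max_{i\in L(e)}u_i$. Uniformly in the counts, for both true and empirical means,

$$A_{ei}\asymp\Big(\frac{v_e}{u_i+v_e}\Big)^2,\qquad B_{ei}\asymp\Big(\frac{u_i}{u_i+v_e}\Big)^2,\qquad C_e\asymp\min(\bar u_e,v_e).\tag{8}$$

Under either algorithm, a regular sample of $e$ requires $\hat C_e=\hat c$ and $\hat\lambda_e\hat A_{ei}\le1$ for each $i\in L(e)$. Taking $u_i=\bar u_e$ gives $v_e\lesssim\bar u_e$, and hence $v_e\lesssim\hat C_e\lesssim c$.

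A regular sample of leader $i$ requires $\hat A_{ei}/\hat B_{ei}\ge1/(MK)$ for some $e$, and hence $u_i\lesssim v_e$.

Now consider the last sample of each pair. Since $c$ is nondecreasing in time, every count is $O(c+N^\gamma+N_0)$. Summing the counts proves the lemma. ∎

By (8), on the cone $\mathcal X_\Gamma=\{x\ne0:c(x)\ge|x|/\Gamma\}$ both $v_e$ and $\bar u_e$ are of order $|x|$. Thus $A$, $B$, $\lambda$, $g$ and $C_e/|x|$ are smooth functions of $x/|x|$ and the means there, even when some $u_i$ vanishes. Also $\lambda_e\asymp1$ and $C_e\asymp c$. For $\varepsilon\le\varepsilon_0$ and $N\ge\Gamma N_0$, an $(\varepsilon,N_0)$-accurate run therefore satisfies

$$\frac{\hat C_e}{C_e}-1,\qquad\nabla\hat C_e-\nabla C_e,\qquad\hat\lambda_e-\lambda_e,\qquad\hat g_i-g_i\quad=\ O\Big(\frac{\varepsilon}{\log N}\Big).\tag{9}$$

## C Fluid Two-Sided

Condition (C) enters only through the next lemma.

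**Lemma 12.** *Under (C), every comparison satisfies $(th-A)^2<2h\max(A,B)$ for all $t\ge0$.*

*Proof.* In (F), the function $G(r)=(\mu-r)/V(r)=-\partial_rd(\mu,r)$ is nonincreasing on $[\nu,\mu]$. With $y=\nu+q\Delta$, we have $h=G(y)\Delta(1-q)^2$. Therefore

$$A=\int_y^\mu G(r)\,dr\le\frac h{1-q},\qquad B=\int_\nu^y\frac{r-\nu}{\mu-r}\,G(r)\,dr\ge\frac{G(y)\Delta q^2}2=\frac{t^2h}2.$$

In (G), direct calculation gives $h/A=2(1-q)/\rho$, $th/A=2q$ and $t^2h/2=(1-q)B$. Thus $t^2h\le2B$ in both models.

If $th\ge A$, then $(th-A)^2<t^2h^2\le2hB$.

If $th<A$, it suffices to show $(1-th/A)^2<2h/A$. In both models $th/A\ge q$, so the left side is at most $1-q$. The right side is at least $2(1-q)$ in (F), and equals $4(1-q)/\rho>1-q$ in (G). ∎

**Proof of Theorem 4.** A fluid path is Lipschitz and lies in some cone $\mathcal X_\Gamma$, so all the functions below are locally Lipschitz in $s$. Write $\sigma_e=C_e-c$. In Steps 1 and 2 we work at a time when $x$ and $c$ are differentiable.

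*Step 1: an identity.* If $g_i<0$, then $\dot u_i=0$ by (F2). If $g_i=0$, then $\dot g_i=0$ by (F1). Therefore

$$0=\sum_i\dot u_i\dot g_i=\sum_e\sum_{i\in L(e)}(\dot\lambda_eA_{ei}+\lambda_e\dot A_{ei})\,\dot u_i.$$

Substitute $\sum_iA_{ei}\dot u_i=\dot C_e-\dot v_e/\lambda_e$ and $-\dot\lambda_e/\lambda_e=\lambda_e\sum_i\dot B_{ei}$. By (2),

$$\dot A\dot u+\dot B\dot v=-h\dot t(\dot u-t\dot v)=-vh\dot t^2.$$

We obtain

$$\sum_e\dot\lambda_e\dot C_e=\sum_eQ_e,\qquad Q_e:=\lambda_ev_e\sum_{i\in L(e)}h_{ei}\dot t_{ei}^2.\tag{10}$$

*Step 2: monotonicity.* Put $k_e=\lambda_e^2/v_e$. By (6) and (10),

$$\dot c\,\dot W=\sum_e\big[Q_e-\dot\lambda_e\dot\sigma_e-\dot c\,k_e\dot\sigma_e-\dot c\,\dot k_e\sigma_e\big].$$

If $\sigma_e=0$, then $\dot\sigma_e=0$ and the bracket equals $Q_e$.

If $\sigma_e>0$, then $\dot v_e=0$ by (F3). Hence $\dot t_{ei}\ge0$ and $\dot k_e\le0$. As $\dot c\ge0$, we may drop the last term. Suppressing the subscript $e$, we also have

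$$-\dot\lambda=\lambda^2\sum_it_ih_i\dot t_i,\qquad\dot c=v\sum_iA_i\dot t_i-\dot\sigma.$$

The bracket is therefore at least

$$\lambda v\sum_ih_i\dot t_i^2+\lambda^2\dot\sigma\sum_i(t_ih_i-A_i)\dot t_i+\frac{\lambda^2\dot\sigma^2}v.$$

Apply $\dot\sigma r\ge-\dot\sigma^2/(2v)-vr^2/2$ to each term of the middle sum. There are at most two such terms, so the final square absorbs the losses in $\dot\sigma^2$. Combining both cases,

$$\dot c\,\dot W\ge\sum_e\sum_{i\in L(e)}\lambda_e^2v_e\Big[\frac{h_{ei}}{\lambda_e}-\frac{(t_{ei}h_{ei}-A_{ei})^2}2\Big]\dot t_{ei}^2.\tag{11}$$

We have $1/\lambda_e\ge B_{ei}$ by definition, and $1/\lambda_e\ge A_{ei}$ by (F1). By Lemma 12, every coefficient in (11) is strictly positive.

Suppose $\dot c=0$. Then all $\dot t_{ei}$ vanish, so $\dot v_e/v_e=\dot C_e/C_e$. This is zero when $\sigma_e=0$, and $\dot v_e=0$ also when $\sigma_e>0$. Hence $\dot u_i=0$ for every leader that lies in some $L(e)$. Any other leader has $g_i=-1$, so $\dot u_i=0$ as well. This contradicts $|x(s)|=s$.

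Thus $\dot c>0$ almost everywhere. It follows that $W$ is nondecreasing, and that if $W$ is constant then so is every $t_{ei}$.

*Step 3: paths with constant $W$.* On such a path $g_i$ and $C_e/v_e$ are constant. If $g_i<0$, then $u_i$ is constant, and $u_i(s)\le s$ forces $u_i=0$. On any interval where $\sigma_e>0$, the index $C_e$ is constant, so $\sigma_e$ is nonincreasing. Since $\sigma_e(0+)=0$, we get $\sigma_e\equiv0$.

By (4), (3) and the definition of $T^\star$,

$$s=c\sum_e\lambda_e\le cT^\star\le s.$$

So $W=\sum_e\lambda_e=T^\star$. For any minimizer $x^\star$, equality must then hold throughout

$$\sum_e\lambda_e\le\sum_e\lambda_eC_e(x^\star)\le\sum_e\lambda_e\nabla C_e(x)\cdot x^\star\le|x^\star|.$$

Hence $C_e(x^\star)=1$ for all $e$, and $x$ and $x^\star$ have the same minimizers in (1). They therefore have the same ratios $t_{ei}$. A leader that lies in no $L(e)$ has count zero in both. This gives $x(s)=c\,x^\star=sw^\star$.

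*Step 4: general paths.* We apply LaSalle's invariance argument [11] backwards in time. The function $W$ is continuous, bounded and scale invariant on $\mathcal X_\Gamma$, so $W_0=\lim_{s\downarrow0}W(x(s))$ exists.

As $r\downarrow0$, the fluid paths $s\mapsto x(rs)/r$ have a locally uniformly convergent subsequence. Properties (F1)–(F3) pass to the limit, and $W\equiv W_0$ on the limiting path. Step 3 gives $W_0=T^\star$. On the original path,

$$T^\star=W_0\le W(x(s))\le\sum_e\lambda_e\le T^\star,$$

so Step 3 applies to that path too. Finally, a fluid path exists by Proposition 3, and $x^\star$ was an arbitrary minimizer. Hence $w^\star$ is unique. ∎

## D Non-Fluid Two-Sided Learning

**Proof of Proposition 3.** After linear interpolation the rescaled allocations are 1-Lipschitz, so a subsequence converges locally uniformly. The limit is nondecreasing and has $|x(s)|=s$. It lies in $\mathcal X_\Gamma$ by Lemma 11.

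Suppose $g_i(x(s))<0$ on a compact interval. By (9), $\hat g_i<0$ in all the corresponding rounds for large $n$. By (R2), leader $i$ receives only forced samples there, and these number $o(R_n)$. This proves (F2). The same argument with (R1) proves (F3).

For (F1), fix $s$ and a leader $i$ that lies in some $L(e)$. Put $N=\lfloor sR_n\rfloor$. Let $N'\le N$ be the last round that sampled a challenger $e$ with $i\in L(e)$.

By Lemma 11, $N'\ge v_e(N')=v_e(N)\gtrsim N$. For large $n$ this round was therefore regular, and (9) applies to it. By (R1), $g_i(x_n(N'))\le o(1)$. Between $N'$ and $N$, the challenger counts appearing in $g_i$ are fixed. By (2), increasing leader counts can only decrease $g_i$. Thus $g_i(x(s))\le0$. ∎

**Proof of Theorem 5.** Fix $\xi\in(0,1)$. We claim that there are $\varepsilon,R>0$ such that every $(\varepsilon,N_0)$-accurate run satisfies

$$\|x(N)/N-w^\star\|_\infty\le\xi\quad\text{and}\quad\hat c\ge(1-\xi)N/T^\star\qquad\text{for all }N\ge RN_0.$$

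Otherwise, for each $n$, some $(1/n,N_{0,n})$-accurate run violates one of these bounds at a time $R_n\ge nN_{0,n}$. By Proposition 3 and Theorem 4, $x_n(R_n)/R_n\to w^\star$ along a subsequence. By (9), $\hat c/R_n\to1/T^\star$ along the same subsequence. This is a contradiction.

Lemmas 9 and 10 now give the theorem. ∎

## E The Cycling Example

### E.1 Construction

Put $\kappa=15^{1/(1-\gamma)}$. We choose four parameters $\alpha,R,n,S$ in this order, each sufficiently large given the earlier ones, with $\alpha\ge96Q$.

In this appendix, $O$ and $\asymp$ hide constants that depend only on $\gamma,\alpha,R$. The symbol $o(1)$ denotes a quantity that the later parameters make smaller than any prescribed positive function of $\gamma$ and $\alpha$, uniformly in time.

Let $H(r,r')=rr'/(r+r')$. A Gaussian comparison contributes $H(au,bv)$ to its index, where $a$ and $b$ are $\Delta^2/2$ divided by the leader and challenger variances respectively. Give all leader streams variance one. Each challenger stream occurs in at most one comparison, so its mean and variance can be chosen to realize any $a,b>0$.

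Take $P_k$ and $U_k=u_k/P_k$ as in Section 4, and note that $P_3=\alpha P_2+1$. Let $\theta_1=\theta_3=1$ and $\theta_2=1/R$, and write $v_k$ for the count of $e_k$. Choose the main indexes to be

$$C_{e_k}=H(U_k,Rv_k)+H(\alpha U_{k+1},Rv_k/\theta_k).\tag{12}$$

An auxiliary challenger with count $v$ and leader count $u$ has index $n^5H(u/\ell^2,v)$. Here $\ell=n^{1-\gamma}$ for $f$, and $\ell=1$ for $f'$ and $f''$. Its term in the anchor is $r=\lambda A=(\ell v/u)^2$.

The auxiliary gaps exceed the main gaps, as Example 6 requires. Choose the three remaining means to agree with that example. Finally, multiply all means by $\sqrt S$. This multiplies all divergences by $S$ and leaves the anchors unchanged. *Below, all divergences and indexes are divided by $S$.*

The supremum over time of the error of an empirical mean is almost surely finite, and its law does not depend on $S$. For large $S$, the following therefore hold at all times on an event $\mathcal G$ of probability at least $1-\varepsilon$.

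- **(P1)** The empirical preferences are correct. Every $\hat A$ and $\hat B$ is within a factor $1+o(1)$ of its true value. For main challengers, the true values are within a factor $1+o(1)$ of those given by (12).
- **(P2)** For each auxiliary challenger: if $u<\ell v/2$, then $\hat r>1$; if $u\ge\ell v/2$, then $B,\hat B\ge n^2$; and if $u\ge\ell v$, then $\hat r\le2(\ell v/u)^2+1/n$.

Sections E.2–E.5 use only (P1) and (P2). We work on $\mathcal G$.

### E.2 Consequences of the sign tests

Define

$$Z_k=U_k+\alpha U_{k+1},\qquad z=\min_kZ_k,\qquad\Lambda_k=\frac{Rv_k^2}{U_k^2+\theta_k\alpha^2U_{k+1}^2}.$$

The level $z$ is nondecreasing and grows by at most one per round. Also $c,\hat c\le(1+o(1))z$. The quantity $\Lambda_k$ increases only when $e_k$ is sampled.

If $\Lambda_k\ge R^{-1/2}$, then in each term of (12) the first argument is at most $R^{-1/4}$ times the second. Up to factors $1+o(1)$, the index of $e_k$ is then $Z_k$, and its terms in the anchors of leaders $k$ and $k+1$ are $\Lambda_k/P_k$ and $\alpha\Lambda_k/P_{k+1}$. If $\Lambda_k<R^{-1/2}$, both terms are $o(1)$, because they increase with $v_k$.

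Let $\hat r_j$ be the sum of the auxiliary terms in the anchor of leader $j$, so that $\hat r_3=0$. Then (R1) and (R2) give:

- **(S1)** A regular sample of $e_k$ requires $\Lambda_k<R^{-1/2}$ or $Z_k\le2z$. It also requires $\Lambda_j+\alpha\Lambda_{j-1}\le P_j+o(1)$ for $j=k,k+1$.
- **(S2)** A regular sample of leader $j$ requires $\Lambda_j+\alpha\Lambda_{j-1}\ge(1-\hat r_j)P_j-o(1)$.

We first derive crude bounds on the counts.

- A regular sample of $e_k$ requires $v_k=O(Z_k)$ by (S1). Since $C_{e_k}\asymp\min(Z_k,v_k)$, it requires $v_k=O(c)$.
- A regular sample of an auxiliary challenger requires $v\le\hat c/n^2$ by (P2).
- A regular sample of leader 2 or 3 requires its count to be $O(\max_ev_e)$ by (S2) and (P2).
- A regular sample of leader 1 requires $u_1=O(v_1+v_3)$ or $u_1<3n^{1-\gamma}v_f$.

Consequently every count other than $u_1$ is $O(c+N^\gamma)$, and $u_1=O(c+n^{1-\gamma}N^\gamma)$. It follows that

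$$N=O(c+n),\qquad z\le Z_2=O(c+N^\gamma).\tag{13}$$

In particular, $z\to\infty$.

### E.3 The initial period

Put $n_0=2^{-1/(1-\gamma)}n$ and $z_0=n_0/P_1$. Let $T_1$ and $T_2$ be the first times at which $z\ge n^{(1+\gamma)/2}$ and $z\ge z_0$ respectively. Up to $T_1$, every count other than $u_1$ is $o(z_0)$.

By (13), $N^\gamma/z\to0$ as $n\to\infty$, uniformly over times from $T_1$ on. Hence $c\asymp z$ and $v_k\asymp z$ at those times. So the latest sample of each $e_k$ was regular, and it changed $\Lambda_k$ by a factor $1+o(1)$. By (S1), from $T_1$ on,

$$\Lambda_1\le11\alpha,\qquad\Lambda_2\le P_2+o(1),\qquad\Lambda_3\le11.\tag{14}$$

Put $(\bar\Lambda_1,\bar\Lambda_2,\bar\Lambda_3)=(11\alpha,P_2+1,11)$. At the latest sample of $e_k$, either $\Lambda_k<R^{-1/2}$ or $Z_k\le2z$. In the second case $Rv_k^2\le5\bar\Lambda_kz^2$ after the sample. Thus, from $T_1$ on,

$$\Lambda_k\le o(1)+\frac{5\bar\Lambda_kz^2}{U_k^2+\theta_k\alpha^2U_{k+1}^2}.\tag{15}$$

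Call $e_k$ *idle* on a time interval if $\alpha U_{k+1}\ge4z$ throughout it. By (S1), any sample of an idle challenger after $T_1$ leaves $\Lambda_k=o(1)$. Therefore, *on an idle interval, (15) holds with $z$ replaced by its value at the start of the interval.*

*The effect of $f$.* A regular sample of $e_3$ requires $\hat r_1\le1$. In a regular round $v_f\ge u_1^\gamma$, so (P2) gives $u_1\ge n^{1-\gamma}u_1^\gamma/2$, that is, $u_1\ge n_0$. Hence

$$U_1\ge z_0\quad\text{from }T_1\text{ on}.\tag{16}$$

We next show that $f$ cannot push leader 1 much further. First, the test $N^{(1)}<N^\gamma$ can succeed only when $N=O(1)$:

- Before the first regular sample of $e_3$, we have $c=O(N^\gamma)$. All counts other than $u_1$ are then $O(N^\gamma)$, so the test implies $N=O(N^\gamma)$.
- From that sample until $T_1$, we have $u_1\ge n_0$ and $N=O(n)$.
- After $T_1$, we have $v_1>N^\gamma$.

It follows that $v_f\le(N^{(1)})^\gamma+2z/n^2+O(1)$ at all times.

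Second, a regular sample of $e_1$ requires $v_1\le(11\alpha/R)^{1/2}Z_1$, while $\hat C_{e_1}\ge\min(Z_1,Rv_1)/3$. It therefore requires $v_1=o(z)$. Together with (13), this gives $N^{(1)}=u_1+o(z+n)$ at all times.

Now suppose that

$$U_1\ge\max\{z/\alpha^4,\ (\kappa-1)z_0\}.\tag{17}$$

Then $N^{(1)}\le2u_1$. Since $\kappa-1\ge14^{1/(1-\gamma)}$, we also have $u_1\ge7^{1/(1-\gamma)}n$. Hence

$$3n^{1-\gamma}v_f\le6n^{1-\gamma}u_1^\gamma+o(u_1)\le u_1,$$

and (P2) gives $\hat r_1\le1/4$. In particular, the last crude bound in E.2 shows that $U_1\le\kappa z_0$ at time $T_1$.

*Rules for the leaders.* From $T_1$ on, the counts of $f'$ and $f''$ are $o(z)$. By (S2) and (14), regular samples obey the following rules.

- **(L1)** If (17) holds, leader 1 is sampled only when $\Lambda_1+\alpha\Lambda_3\ge7\alpha$.
- **(L2)** If $U_2\ge z/\alpha^4$, leader 2 is sampled only when $\Lambda_2\ge P_2-\alpha\Lambda_1-o(1)\ge P_2/3$.
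- **(L3)** Leader 3 is sampled only when $\Lambda_3\ge1/2$.

By (15), these three requirements imply $U_1\le3z$, $U_2\le4z$ and $U_3\le11z$ respectively. A forced sample goes only to a pair with count $o(z)$. Therefore

$$U_k\le\kappa z\quad\text{for }k=1,2,3,\text{ from }T_2\text{ on}.\tag{18}$$

### E.4 The cycle

For $j\ge2$, define recursively

$$s_j=z(T_j),\qquad y_j=U_{j-1}(T_j),$$

$$T_j'=\min\{N:z\ge\alpha y_j/4\},\qquad T_{j+1}=\min\{N:z\ge2\kappa\alpha y_j\}.$$

The subscripts of $U$, $Z$, $\Lambda$ and $e$ are still taken modulo 3.

**Lemma 13.** *For every $j\ge2$:*

1. *$y_j\ge s_j/(20\kappa)$;*
2. *$\alpha U_{j+1}\le s_j/2$ up to time $T_j'$.*

For large $\alpha$, part 1 implies $T_j<T_j'<T_{j+1}$. Since $Z_j\ge z$, part 2 implies

$$U_j\ge z/2\quad\text{on }[T_j,T_j'].\tag{19}$$

*Proof.* For $j=2$, part 1 follows from (16). The challenger $e_3$ is idle on $[T_1,T_2')$. Since $z(T_1)=o(z_0)$, (15) gives $\Lambda_3=o(1)$ on that interval. By (L3), leader 3 receives only forced samples there. So $U_3=o(z_0)$ up to $T_2'$, which proves part 2.

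Suppose the lemma holds up to $j$. By (19),

$$y_{j+1}\ge U_j(T_j')\ge\alpha y_j/8\ge s_{j+1}/(20\kappa).$$

This is part 1 for $j+1$. Since $s_{j+1}\ge2\kappa\alpha y_j$, part 2 will follow from

$$U_{j-1}\le\kappa y_j\quad\text{up to time }T_{j+1}'.\tag{20}$$

Put $J=[T_j,T_{j+1}')$. We have $U_j\ge z/(20\kappa)$ on $[T_j,T_{j+1}]$, and $\alpha U_j\ge\alpha y_{j+1}>4z$ on the rest of $J$. Thus $e_{j-1}$ is idle on $J$. Also $U_j\ge s_j/2$ on $J$.

By (18), $z\le\kappa^2\alpha^2y_j$ on $J$, so $U_{j-1}\ge z/\alpha^4$ there. Consequently leaders $j-1$ and $j$ receive no forced samples in $J$. We prove (20) in three cases.

*Case $j-1\equiv3$.* The idle form of (15) gives $\Lambda_3\le o(1)+220/\alpha^2<1/2$ on $J$. By (L3), leader 3 is not sampled.

*Case $j-1\equiv2$.* By (18), $\theta_2\alpha^2U_3^2=o(U_2^2)$ on $J$. Until $e_2$ is next sampled, (14) therefore gives

$$\Lambda_2\le(P_2+o(1))\,y_j^2/U_2^2.$$

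After such a sample, $\Lambda_2=o(1)$ for the rest of $J$. By (L2), $U_2\le2y_j$ up to $T_{j+1}'$.

*Case $j-1\equiv1$.* The idle form of (15) gives

$$\Lambda_1\le o(1)+\frac{55s_j^2}{\alpha U_2^2}\le1\quad\text{on }J.\tag{21}$$

Before $T_j'$ we have $\Lambda_3<1/2$ on $J$, by the base case or by the first case at the preceding step. We must bound $\Lambda_3$ afterwards.

For large $\alpha$,

$$U_2(T_j)\le\kappa s_j<\alpha y_j/8\le U_2(T_j').$$

So leader 2 is sampled between $T_j$ and $T_j'$. Consider the last such sample and all its later samples in $J$. At each of them $U_2\ge\alpha s_j/(200\kappa)$. For large $\alpha$, (21) then gives $\alpha^2\Lambda_1\le1/2$. By (L2), each of these samples leaves

$$\Lambda_2\ge P_2-\frac1{2\alpha}-o(1).\tag{22}$$

On $J$ we have $U_3\le\kappa z\le\kappa\alpha U_2$, so $\Lambda_2=(1+o(1))Rv_2^2/U_2^2$. The ratio $v_2/U_2$ decreases only when leader 2 is sampled. Hence (22) holds throughout $[T_j',T_{j+1}')$.

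By (S1), any sample of $e_3$ in that interval requires

$$\Lambda_3\le P_3-\alpha\Lambda_2+o(1)\le3/2+o(1).$$

Thus $\Lambda_3\le2$ on all of $J$, and $\Lambda_1+\alpha\Lambda_3\le1+2\alpha<7\alpha$. By (L1), leader 1 can be sampled only while $U_1<(\kappa-1)z_0$. Since $z_0\le y_j$ by (16), this proves (20). ∎

### E.5 The loss

Consider the allocation with $U_1=U_2=2$, $u_3=0$, $v_k=1$, and $v=1/\ell$ for each auxiliary challenger. By (P1) and (P2), all its normalized indexes are at least one. Its total is at most $2P_1+2P_2+6\le3P_2$. Hence $T^\star\le3P_2/S$.

Put $\zeta=\log(1/\delta)/(2S)$. By (5), the algorithm cannot stop before $z\ge\zeta$. Suppose that $j\equiv0\pmod3$ and

$$s_j\le\zeta\le\alpha s_j/(80\kappa).\tag{23}$$

The first time at which $z\ge\zeta$ then lies in $[T_j,T_j']$. By (19),

$$\tau_\delta\ge\frac{P_3\zeta}2\ge\frac\alpha{12}\,T^\star\log(1/\delta).\tag{24}$$

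Since $s_j\to\infty$, this proves the probability statement of Theorem 7.

By (18), $s_{j+3}\le(3\kappa^2\alpha)^3s_j$. On $\mathcal G$, the values of $\log\zeta$ covered by (23) therefore have lower density at least

$$\frac{\log(\alpha/(80\kappa))}{3\log(3\kappa^2\alpha)}\ge\frac14.$$

Average the probability of (24) over $\log\zeta\in[0,b]$. By Fubini's theorem and Fatou's lemma, this average has lower limit at least $\mathbb P(\mathcal G)/4\ge1/8$ as $b\to\infty$. Therefore

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge\frac\alpha{96}\,T^\star\ge QT^\star.$$

### E.6 A single exponential family

It remains to realize (P1) and (P2) in model (F). For a positive continuous function $\omega$, consider the divergence $\int_y^\mu(\mu-r)\omega(r)\,dr$. A comparison then has

$$A=\Delta^2\int_q^1(1-r)\,\omega(\nu+r\Delta)\,dr,\qquad B=\Delta^2\int_0^qr\,\omega(\nu+r\Delta)\,dr,\tag{25}$$

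where $q=u/(u+v)$. Differentiating in $q$ shows that these are the partial derivatives of $H(au,bv)$ when

$$\Delta^2\,\omega(\nu+r\Delta)=\frac{2a^2b^2}{(ar+b(1-r))^3},\qquad0\le r\le1.\tag{26}$$

Place the means of the six agents in six disjoint intervals of the real line. Each agent makes exactly one main comparison. If its partner has mean $\mu$, give its main challenger mean $\mu-1$, and define $\omega$ on $[\mu-1,\mu]$ by (26) with the coefficients of (12).

Three agents also make one auxiliary comparison. For each of them, put the auxiliary mean at $\mu-\Delta$, with $\Delta$ sufficiently large given $n$. Define $\omega$ on $[\mu-\Delta,\mu-2]$ by (26) with the auxiliary coefficients, and interpolate linearly on $[\mu-2,\mu-1]$. For the other three agents, put the remaining mean at $\mu+1$. Extend $\omega$ to a positive continuous function that is constant outside a compact set.

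The main comparisons are now exact. Consider an auxiliary comparison, and compare it with its Gaussian version.

- The interval $[\mu-2,\mu]$ contributes at most 5 to $A$, because the main coefficients satisfy $a\le1\le b$. The part of the Gaussian value that it replaces tends to zero as $\Delta\to\infty$.
- The value of $B$ is unchanged for $q\le1-2/\Delta$, and it is increasing in $q$.

Hence $r\ge3$ when $u<\ell v/2$. When $u\ge\ell v/2$, we have $B\ge n^3/9$ and $r\le(\ell v/u)^2+45/n^3$. These bounds imply (P2), with room for small relative errors.

Finally, let $\psi''=\omega$, and take the natural exponential family generated by the density proportional to $e^{-S\psi}$. If $Y$ has natural parameter $S\psi'(y)$, then $\sqrt S(Y-y)$ has density proportional to

$$\exp\Big(-\xi^2\int_0^1(1-r)\,\omega\big(y+r\xi/\sqrt S\big)\,dr\Big).$$

The function $\omega$ is uniformly continuous and bounded away from zero and infinity. By dominated convergence, uniformly in $y$, the mean of $Y$ is $y+o(1)$ and its variance is $(1+o(1))/(S\omega(y))$ as $S\to\infty$. Hence $1/V=(1+o(1))S\omega$ uniformly. The normalized divergences of this family therefore agree with (25) up to a factor $1+o(1)$.

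By (25), a sufficiently small change of the means changes $A$ and $B$ by a factor arbitrarily close to one, uniformly in $q$. By Chernoff's bound summed over sample sizes, all empirical means stay within any fixed distance of their true values forever, with probability tending to one as $S\to\infty$. Thus (P1) and (P2) hold with probability at least $1-\varepsilon$. This completes the proof of Theorem 7. ∎

## F Discounted Anchors

**Proof of Theorem 8.** At time $n$, let $\hat\pi$ be the probability vector proportional to $(\hat\lambda_e\hat C_e^{-\log n})_e$. Up to a common positive factor, the vector $\sum_e\hat\pi_e\nabla\hat C_e$ has coordinate $1+\hat g_i^{\,\flat}$ at leader $i$ and coordinate $(\hat c/\hat C_e)^{\log n}$ at challenger $e$. The largest challenger coordinate equals one, and it is attained at the minimum index. Hence a regular round samples a largest coordinate of this vector.

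Fix a small $\xi\le\varepsilon_0$ and a $(\xi,N_0)$-accurate run. By (3) and (9), for $n\ge\Gamma N_0$ the coordinate of $\sum_e\hat\pi_e\nabla C_e$ sampled in a regular round is at least $1/T^\star-O(\xi)$.

Consider a block of rounds $N\le n\le(1+\xi)N$ with $N\ge\Gamma N_0$. Freeze $b=\log N$ and $\bar\lambda_e=\lambda_e(x(N))$, and define

$$\Psi(x)=\Big(\sum_e\bar\lambda_eC_e(x)^{1-b}\Big)^{1/(1-b)},\qquad\pi_e(x)=\frac{\bar\lambda_eC_e(x)^{-b}}{\sum_{e'}\bar\lambda_{e'}C_{e'}(x)^{-b}}.$$

Then

$$\nabla\Psi=\frac{\Psi}{\sum_e\pi_eC_e}\sum_e\pi_e\nabla C_e.$$

By Lemma 11, $\bar\lambda_e\asymp1$ and $C_e\asymp c\asymp N$ in the block. As $N\to\infty$, both $\Psi$ and $\sum_e\pi_eC_e$ are therefore $(1+o(1))c$, uniformly in the block.

On the segment from $x(n)$ to $x(n+1)$, we have $\pi_e=(1+O(\xi)+o(1))\hat\pi_e$, for the following reasons.

- The proportions move by $O(\xi)$ within the block, so $\hat\lambda_e/\bar\lambda_e=1+O(\xi)$.
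- Since $0\le\log n-b\le\xi$, we have $(C_e/c)^{\log n-b}=1+O(\xi)$.
- By (9), $(\hat C_e/C_e)^{\log n}=1+O(\xi)$.
- One sample changes $C_e^{\,b}$ by a factor $1+O(\log N/N)$.

One sample also changes $\nabla C_e$ by only $O(1/N)$. Each regular round thus raises $\Psi$ by at least $1/T^\star-O(\xi)-o(1)$. The forced rounds number $o(N)$ and do not decrease $\Psi$. Consequently,

$$c\big(x(\lfloor(1+\xi)N\rfloor)\big)-c(x(N))\ge\xi N\big(1/T^\star-O(\xi)\big)-o(N).$$

For a terminal time $N'$, sum this inequality over consecutive blocks starting at $\lceil\xi N'\rceil$, and discard the last incomplete block. Using (9), we obtain

$$\hat c\ge\big(1/T^\star-O(\xi)\big)N'\qquad\text{whenever }N'\ge R(\xi)N_0,$$

where $R(\xi)$ is a constant that does not depend on the run. Since $\xi$ can be taken arbitrarily small, Lemma 10 gives (7). ∎
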